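# The Computational Price of MMD Regularization for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) with Maximum Mean Discrepancy (MMD) penalties on the marginals can be estimated at a dimension-free rate by evaluating it on samples. We ask whether that evaluation can be carried out efficiently. Both the Wasserstein distance and the MMD between two point clouds are computable in polynomial time, but we show that their combination is NP-hard. With penalty weight $\lambda$, it is NP-hard even to approximate the optimal value within a factor $\lambda^{1/2-\delta}$, for any $\delta>0$. This holds for every $p$-Wasserstein cost and every non-constant continuous radial kernel that is positive definite in all dimensions. For the Gaussian kernel, quadratic cost and data in the unit ball, the exponent $1/2$ is optimal: two linear systems determine the value within a factor $O_\delta(\lambda^{1/2+\delta})$, uniformly in the dimension. We also deduce that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has a dimension-free polynomial rate.

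## 1 Introduction

Estimating a Wasserstein distance from samples suffers from the curse of dimensionality. Nath & Jawanpuria (2020) proposed MMD regularization as a remedy. Manupriya et al. (2022) developed this idea into a family of $p$-Wasserstein formulations in which the marginal constraints are replaced by integral probability metric (IPM) penalties of weight $\lambda$. With MMD penalties, the value between $m$ samples approaches the population value at rate $m^{-1/2}$ in every dimension (Manupriya et al., 2024).

The value between the samples must still be computed. An MMD penalty does not confine the plan to the sample points, so the problem is infinite-dimensional even for finite data. Manupriya et al. (2022, Section 3.3) restrict the plan to the samples and solve a quadratic program. Their later consistency theorem for such restrictions assumes an absolutely continuous optimal plan and contains an approximation term that depends on the domain. This leaves a basic question: *how accurately can MMD-regularized OT between two point clouds be computed in polynomial time?*

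We first show that approximation within a factor $\lambda^{1/2-\delta}$ is NP-hard. The result covers the whole $p$-Wasserstein family, and both the Gaussian and the inverse multi-quadratic (IMQ) kernels used by Manupriya et al. (2022). We then give a matching $\lambda^{1/2+\delta}$ approximation for the Gaussian kernel and quadratic cost. In comparison, the sample-supported quadratic program can be wrong by a factor of order $\lambda$. The hardness result also yields a statistical–computational gap under a worst-case complexity assumption.

Hardness is known for Wasserstein barycenters of many measures (Altschuler & Boix-Adserà, 2022), for semi-discrete OT (Taşkesen et al., 2023), and for the non-convex kernel max-sliced distance (Wang et al., 2024). Niles-Weed & Rigollet (2022) give statistical query evidence for a gap in the spiked transport model. Our problem is convex and has two explicitly listed marginals.

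It is closer to deciding whether given moments are realizable, which is NP-hard (Pitowsky, 1991). That result does not apply directly, because our inputs are measures and their moments are realizable by definition. We get around this with locally simulatable witnesses, an idea used by Broadbent & Grilo (2019) for the quantum marginal problem. Our encoding combines the random recolouring of Goldreich et al. (1991), the group randomization of Kilian (1988), and additive secret sharing.

The algorithm uses the kernel Sobolev discrepancy of Mroueh et al. (2019) and the kernel Sobolev–Fisher discrepancy of Mroueh & Rigotti (2020); see also Arbel et al. (2018). These quantities and their closed forms are known. Our contribution is a global, dimension-free comparison between them and MMD-regularized OT.

Section 2 fixes notation. Section 3 presents the results, and Section 4 lists what remains open. The two main proofs are in the appendices.

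## 2 Preliminaries

Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin in $\mathbb R^d$. The domain $\mathcal X$ is any Borel set with $B_4\subseteq\mathcal X\subseteq\mathbb R^d$, and all our bounds are uniform in this choice. We write $\mathcal R^+(\mathcal X)$ for the finite non-negative measures on $\mathcal X$. A plan $\pi\in\mathcal R^+(\mathcal X\times\mathcal X)$ has marginals $\pi_1,\pi_2$ and mass $|\pi|$.

An *instance* consists of a rational $\lambda\ge1$ and two probability measures $s,t$ on $B_1$, given by finite lists of rational atoms and weights. The dimension is part of the input.

### 2.1 Kernels and MMD

A kernel $k$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, feature map $\phi$ and mean embedding $\mu_s\equiv\int\phi\,ds$. The MMD is $\gamma_k(s,t)\equiv\|\mu_s-\mu_t\|$.

**Assumption 2.1.** There is a probability measure $\nu\ne\delta_0$ on $[0,\infty)$, independent of $d$, such that $k(x,y)=\int\exp(-b|x-y|^2/2)\,d\nu(b)$.

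By Schoenberg (1938), these are exactly the normalized, non-constant, continuous radial kernels that are positive definite in every dimension. They include the Gaussian, IMQ, Laplace and Matérn kernels.

If $\gamma_b$ denotes the MMD of the Gaussian kernel with parameter $b$, then $\gamma_k^2=\int\gamma_b^2\,d\nu(b)$. For $b>0$ put $w_b(x)\equiv\exp(-b|x|^2/2)$. The Gaussian RKHS consists of the functions $w_bF$, with $F=\sum_\alpha F_\alpha x^\alpha$, for which

$$\|w_bF\|^2=\sum_\alpha \alpha!\,b^{-|\alpha|}F_\alpha^2 \tag{1}$$

is finite (Steinwart et al., 2006).

### 2.2 MMD-regularized Optimal Transport

We use the Euclidean ground metric. For $p,q\ge1$, formulation (5) of Manupriya et al. (2022) is

$$U_{\lambda,p,q}^q(s,t)\equiv\inf_{\pi}\Big(|\pi|^{p-1}\!\int|x-y|^p\,d\pi\Big)^{q/p}+\lambda\gamma_k^q(\pi_1,s)+\lambda\gamma_k^q(\pi_2,t). \tag{2}$$

Their formulation (8), with equal penalty weights, is the convex problem

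$$V_\lambda(s,t)\equiv\inf_{\pi}\int|x-y|^2\,d\pi+\lambda\gamma_k^2(\pi_1,s)+\lambda\gamma_k^2(\pi_2,t). \tag{3}$$

Both infima are over $\mathcal R^+(\mathcal X\times\mathcal X)$. The plan $s\otimes t$ shows that $V_\lambda(s,t)\le4$.

## 3 Complexity of MMD-regularized OT

### 3.1 Hardness of Approximation

**Theorem 3.1.** *Let $k$ satisfy Assumption 2.1 and let $0<\delta<1/4$. Let $\mathrm{OPT}$ denote either $V_\lambda(s,t)$, or $U^q_{\lambda,p,q}(s,t)$ for a fixed $p\ge1$ and a fixed rational $q\ge1$. It is NP-hard to distinguish*

$$\mathrm{OPT}\le\lambda^{-1/2+\delta}\qquad\text{from}\qquad \mathrm{OPT}\ge\lambda^{-\delta}.$$

*This holds even when $s,t$ are uniform on lists of $m$ points and $\lambda\ge16$ is an integer bounded by a polynomial in $m$.*

The proof, in Appendix A, is a reduction from graph 3-colouring. We split the colouring problem into two constraint systems, each of which is easy to satisfy alone. The atoms of $s$ encode solutions of the first system, and those of $t$ encode solutions of the second. Each atom also carries a certificate, written in extra coordinates of very small size $h$.

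The weight $\lambda$ is chosen so that the penalty detects moments of order $h^2$ but not those of order $h^3$. Second moments of the certificates force $\pi_1$ and $\pi_2$ to concentrate near solutions of their respective systems. Hence transport is expensive when there is no common solution. On the other hand, these moments do not reveal which solution was encoded. If a common solution exists, the plan can use it on both sides and move mass only a distance of about $h$.

**Remark 3.2.** Manupriya et al. (2022, Theorems 3.1 and 3.2) state that $U_{\lambda,1,q}$ is a metric, and that $U_{\lambda,1,1}$ is the IPM generated by the 1-Lipschitz functions in an RKHS ball. The second statement also appears in their 2024 paper. We work only with definition (2). Our instances show that these statements fail in general for the MMD: the triangle inequality is violated (Appendix A.4). The dual argument of the 2022 paper replaces a potential by a $c$-transform, which need not stay in the RKHS ball.

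### 3.2 A Matching Algorithm

Let $k(x,y)=\exp(-|x-y|^2/2)$ and $\eta\equiv\lambda^{-1/2}$. For $\theta\in\{0,1\}$ define

$$\mathcal E_\theta(f)\equiv\int\big(|\nabla f|^2+\theta f^2\big)\,ds,\qquad S_\theta\equiv\sup_{0\ne f\in\mathcal H_k}\frac{\big(\int f\,d(t-s)\big)^2}{\mathcal E_\theta(f)+\eta\|f\|^2}.$$

Thus $S_0$ and $S_1$ are the squared regularized kernel Sobolev and Sobolev–Fisher discrepancies. If $s$ has $m$ atoms, each is obtained from one linear system of size at most $m(d+1)$. The algorithm returns

$$A_\lambda(s,t)\equiv\min\Big\{1,\ \ \sqrt\lambda\,S_0,\ \ \Big(\sqrt\lambda+\frac\lambda d\Big)S_1+\frac1d\Big\}. \tag{4}$$

**Theorem 3.3.** *Let $k$ be this Gaussian kernel. There is an absolute constant $C$, and for each $\delta>0$ a constant $C_\delta$, such that every instance in every dimension satisfies*

$$\frac{A_\lambda(s,t)}{C_\delta\,\lambda^{1/2+\delta}}\le V_\lambda(s,t)\le C\,A_\lambda(s,t).$$

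*The same bounds hold for $U^2_{\lambda,2,2}(s,t)$. The number $A_\lambda(s,t)$ can be computed within a factor 2 in polynomial time.*

The proof is in Appendix B, where the upper bound is attained by an explicit finitely supported plan.

By equivalence of norms on $\mathbb R^3$, the values $U_{\Lambda^q,2,q}$ and $U_{\Lambda^2,2,2}$ are within a factor 3 of each other. So $U^q_{\lambda,2,q}$ can also be approximated within $O_{\delta,q}(\lambda^{1/2+\delta})$. For the Gaussian kernel, unless $\mathrm P=\mathrm{NP}$, **the optimal polynomial-time approximation exponent is therefore exactly $1/2$**, both for (3) and for (2) with $p=2$.

**Remark 3.4.** The third term in (4) accounts for a high-dimensional effect. To the Gaussian MMD, a unit mass spread over a sphere of radius $\rho$ looks like a mass $\exp(-\rho^2/2)$ at its centre, up to an error $\rho^2/\sqrt d$. Radial transport can therefore imitate growth and decay of mass. This is why the Fisher term $f^2$ appears.

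### 3.3 Finite Sample Consequences

Let $\hat s_m,\hat t_m$ be the empirical measures of $m$ independent samples from probability measures $s,t$ on $B_1$.

**Corollary 3.5.** *Let $k$ satisfy Assumption 2.1. The plug-in estimator satisfies*

$$\mathbb E\,|V_\lambda(\hat s_m,\hat t_m)-V_\lambda(s,t)|\le4\sqrt{2\lambda/m}.$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no constants $K,\beta>0$ for which a randomized polynomial-time estimator has expected error at most $K(\lambda d)^Km^{-\beta}$ for all $s,t,\lambda,d,m$.*

*Proof.* The first bound is the usual stability argument (cf. Manupriya et al., 2024). By Minkowski's inequality, replacing $(s,t)$ with $(\hat s_m,\hat t_m)$ changes $\sqrt{V_\lambda}$ by at most

$$\sqrt\lambda\,\big(\gamma_k^2(s,\hat s_m)+\gamma_k^2(t,\hat t_m)\big)^{1/2}.$$

Each squared MMD has mean at most $1/m$, and $\sqrt{V_\lambda}\le2$.

Now suppose that a polynomial-time estimator with the stated error exists. Take an instance from Theorem 3.1 with $\delta=1/8$. The two thresholds differ by at least $1/(2\lambda)$. The measures are given by lists, so we can sample from them. Polynomially many samples make the expected error at most $1/(20\lambda)$. By Markov's inequality, the estimate then decides the instance with probability at least $4/5$. ∎

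We next compare Theorem 3.3 with the sample-supported program (9) of Manupriya et al. (2022). We allow that program to use the union of both samples on each side, which can only lower its value.

**Proposition 3.6.** *For the Gaussian kernel, restricting (3) to plans on $(\operatorname{supp}s\cup\operatorname{supp}t)^2$ can increase its value by a factor $\Omega(\lambda)$, even when $d=1$.*

*Proof.* Take $s=\delta_0$ and $t=(1-1/\lambda)\delta_0+(1/\lambda)\delta_\eta$. The plan $\delta_{(0,\eta/\lambda)}$ has transport cost $\lambda^{-3}$. By Taylor's formula its MMD error is $O(\lambda^{-2})$. Hence $V_\lambda(s,t)=O(\lambda^{-3})$.

Let $\pi$ be a plan on $\{0,\eta\}^2$ with off-diagonal mass $\tau$. Testing against the unit vector in the direction $\phi(\eta)-\phi(0)$ gives

$$\gamma_k(\pi_1,s)+\gamma_k(\pi_2,t)\ge(1/\lambda-\tau)\,\|\phi(\eta)-\phi(0)\|.$$

The last norm is at least $\eta/2$. If $\tau\le1/(2\lambda)$, the penalty is $\Omega(\lambda^{-2})$. Otherwise the transport cost is at least $\lambda^{-2}/2$. ∎

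## 4 Conclusion

MMD regularization makes OT easy to estimate in high dimension, but hard to compute. For the Gaussian kernel and quadratic cost, polynomial time determines its value to a factor of essentially $\sqrt\lambda$, and no better.

Our lower bound is a worst-case statement in which both $d$ and $\lambda$ grow. Our upper bound is for probability measures supported in a ball of radius one bandwidth. We have not determined the optimal exponent for $p\ne2$, for other kernels, or for unbounded data.

## A Proof of Theorem 3.1

When $\mathrm{OPT}=V_\lambda$, put $q=2$. Fix an integer $\ell>2/\delta$ such that $q\ell$ is an integer, and let $L\equiv6\ell$. In this appendix, constants $C$ may depend on $k,p,q,\ell$, but not on the graph.

### A.1 Two constraint systems

Deciding whether a simple graph $G_0$ without isolated vertices is 3-colourable is NP-complete (Garey et al., 1976). Replace each edge of $G_0$ by a path of three edges, and call the second of them a *middle* edge. Let $E$ be the edge set of the new graph, oriented arbitrarily. No two middle edges share a vertex.

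Let $\mathfrak S_3$ be the group of permutations of $\{0,1,2\}$. Each vertex $v$ has two variables, $\chi_v\in\{0,1,2\}$ and $\sigma_v\in\mathfrak S_3$. Each edge $e$ has a variable $\sigma_e\in\mathfrak S_3$. For every edge $e=(v,v')$, each of the following systems has one constraint, on three variables:

- $\Phi_1$ requires $\sigma_e=\sigma_v\sigma_{v'}^{-1}$.
- $\Phi_2$ requires $\chi_v\ne\sigma_e(\chi_{v'})$ if $e$ is a middle edge, and $\chi_v=\sigma_e(\chi_{v'})$ otherwise.

Setting all colours to $0$ and all permutations to the identity gives a solution $y_1$ of $\Phi_1$. Changing $\sigma_e$ to the transposition $(0\,1)$ on the middle edges gives a solution $y_2$ of $\Phi_2$.

A family $g=(g_v)$ of permutations acts on assignments by

$$\chi_v\mapsto g_v(\chi_v),\qquad \sigma_v\mapsto g_v\sigma_v,\qquad\sigma_e\mapsto g_v\sigma_eg_{v'}^{-1}.$$

This action preserves every constraint.

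**Lemma A.1.** *(a) The two systems have a common solution if and only if $G_0$ is 3-colourable.*

*(b) Take at most two constraints from the same system. The action is transitive on the assignments of their variables that satisfy them.*

*Proof.* (a) In a common solution, the colours $\sigma_v^{-1}(\chi_v)$ differ across middle edges and agree across the other edges. They therefore colour $G_0$ properly. Conversely, extend a proper colouring along the non-middle edges and take all permutations to be the identity.

(b) For $\Phi_1$, the choice $g_v=\sigma_v^{-1}$ turns every variable involved into the identity.

For $\Phi_2$, the chosen edges form a forest, so some $g$ turns their permutations $\sigma_e$ into the identity. Each component contains at most one middle edge. Its colours are therefore constant, or take two different values on the two sides of that edge. A further $g$, constant on the component, makes these values $0$, or $0$ and $1$ in the order of the orientation. It leaves the $\sigma_e$ equal to the identity. Thus all satisfying assignments lie in one orbit. ∎

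### A.2 Encoding solutions as measures

Identify $\mathfrak S_3$ with $\mathbb Z_6$ as a set, and regard colours as elements of $\mathbb Z_6$. Let $n$ be the number of variables. Given a solution $y$ of $\Phi_i$, draw $g$ uniformly. Write each variable of $g\cdot y$ as a sum of $L$ *shares* in $\mathbb Z_6$, choosing the first $L-1$ shares independently and uniformly. Let $x\in\{0,1\}^{6Ln}$ list the one-hot encodings of all the shares.

The *view* of constraint $e$ of $\Phi_i$ is the element of $\Omega\equiv\mathbb Z_6^{3L}$ formed by the shares of its three variables. Let $x^{i,e}$ be the corresponding $18L$ coordinates of $x$. Let $\bar\omega\in\{0,1\}^{18L}$ be the encoding of a view $\omega$. Let $\Omega_{i,e}$ be the set of views whose three sums are admissible values satisfying the constraint.

Define the certificate $z\in\{0,1\}^{E\times\Omega}$ by setting $z_{e,\omega}=1$ exactly when constraint $e$ of $\Phi_i$ has view $\omega$. Let $Q_i(y)$ be the law of $(x,z)$. It is supported on $\{0,1\}^D$, where

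$$D\equiv6Ln+|E||\Omega|$$

is of the order of the size of $G_0$. Note that $|x|^2=Ln$ and $|z|^2=|E|$ are constant.

Call a monomial *low* if it has degree less than $L$ in $x$ and degree at most 2 in $z$. The expectations of these monomials are the *low moments*.

**Lemma A.2.** *(a) The low moments of $Q_i(y)$ do not depend on the solution $y$ of $\Phi_i$. Those involving only $x$ do not depend on $i$ either.*

*(b) In polynomial time one can compute a list of points in the support of $Q_i(y_i)$ whose uniform distribution $\tilde Q_i$ has these low moments. The two lists have the same length.*

*Proof.* (a) The $z$-factors of a low monomial refer to at most two constraints. Let $W$ be the set of their variables. By Lemma A.1(b), the restriction of $g\cdot y$ to $W$ is uniform on a set that does not depend on $y$. Hence the joint law of all shares of the variables in $W$ does not depend on $y$.

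The monomial involves fewer than $L$ shares of each variable outside $W$. Conditionally on $g$ and on the shares of the variables in $W$, these shares are independent and uniform. This proves the first claim. The second is the case $W=\emptyset$.

(b) The pair $(x,z)$ is a function of $O(D)$ independent uniform six-valued seeds, namely the $g_v$ and the free shares. A coordinate of $x$ depends on at most $L+1$ seeds, and a coordinate of $z$ on at most $3L$. A low monomial therefore depends on at most $r\equiv L^2+6L$ seeds. So it suffices that the seeds be $r$-wise independent and uniform.

The values of a random polynomial of degree less than $r$ over a finite field, at distinct points, are $r$-wise independent and uniform (Joffe, 1974). Use two fields of size $O(D)$, of characteristics 2 and 3, each with at least as many elements as there are seeds. Project the values linearly onto the prime fields and combine them through $\mathbb Z_2\times\mathbb Z_3\cong\mathbb Z_6$. The resulting sample space has size $O(D)^{2r}$ and can be enumerated. ∎

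Set

$$a\equiv\frac1{2D},\qquad h\equiv D^{-\ell},\qquad M\equiv h^{-6},\qquad d\equiv D+M.$$

For a law $Q$ of $(x,z)$, let $[Q]$ be the law of

$$u=(ax,\ hz,\ \tau/2)\in B_1\subset\mathbb R^d,$$

where the *tag* $\tau$ is an independent, uniformly random standard basis vector of $\mathbb R^M$. The tag lets us handle kernels that are not smooth on the diagonal. The reduction outputs

$$s\equiv[\tilde Q_1],\qquad t\equiv[\tilde Q_2],\qquad\lambda\equiv h^{-2q}=D^{2q\ell}.$$

Since $\ell$ is fixed, this takes polynomial time.

**Lemma A.3.** *Let $Q,Q'$ be laws on $\{0,1\}^D$ with the same low moments. Suppose that $|x|$ and $|z|$ are each constant on the union of their supports. Then $\gamma_k([Q],[Q'])\le CD^{3/2}h^3$.*

*Proof.* We bound $\gamma_b$ uniformly in $b$. All embedded points have a common norm $\rho$. For two of them put

$$X\equiv a^2\langle x,x'\rangle\in[0,\tfrac1{4D}],\qquad Z\equiv h^2\langle z,z'\rangle\in[0,Dh^2].$$

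Then $\rho^2\ge\frac14+X+Z$. If their tags differ, the kernel equals $\exp(-b\rho^2)\exp(bX)\exp(bZ)$.

Replace the last two factors by their Taylor polynomials of degrees $L-1$ and 2. The error is at most

$$\exp(-b/4)\Big(\frac{(bX)^L}{L!}+\frac{(bZ)^3}{3!}\Big)\le(4X)^L+(4Z)^3\le65D^3h^6,$$

where we used $(b/4)^j/j!\le\exp(b/4)$. The polynomial is a combination of products of low monomials. It therefore integrates to zero against $(Q-Q')^{\otimes2}$, a signed measure of total variation at most 4.

Equal tags have probability $1/M=h^6$, so they contribute at most $4h^6$. Hence $\gamma_b^2([Q],[Q'])\le264D^3h^6$. Integrating against $\nu$ finishes the proof. ∎

### A.3 The gap

Suppose first that $G_0$ is 3-colourable, and let $y$ be a common solution. Couple $[Q_1(y)]$ and $[Q_2(y)]$ by using the same $g$, shares and tag. This plan has mass 1. It changes only the $z$-block, so it moves points by at most $h\sqrt D$. By Lemmas A.2 and A.3, its marginals are within MMD $CD^{3/2}h^3$ of $s$ and $t$. Therefore

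$$\mathrm{OPT}\le(h\sqrt D)^q+2h^{-2q}(CD^{3/2}h^3)^q\le CD^{3q/2}\lambda^{-1/2}. \tag{5}$$

The next lemma handles the other case. It assumes nothing about the mass or the support of the plan.

**Lemma A.4.** *If $G_0$ is not 3-colourable, then every $\pi\in\mathcal R^+(\mathbb R^d\times\mathbb R^d)$ satisfies*

$$\int\min\{1,D^2|u-u'|^2\}\,d\pi+\frac{D^3}{h^2}\big(\gamma_k(\pi_1,s)+\gamma_k(\pi_2,t)\big)\ge\frac1C.$$

*Proof.* Write an arbitrary $u\in\mathbb R^d$ as $(ax,hz,\cdot)$, now with real vectors $x,z$. For $i=1,2$ define

$$P_i(u)\equiv\sum_{e\in E}\bigg[\Big(1-\sum_{\omega\in\Omega_{i,e}}z_{e,\omega}\Big)^2+\sum_{\omega\in\Omega_{i,e}}z_{e,\omega}^2\,|x^{i,e}-\bar\omega|^2\bigg].$$

These polynomials are non-negative and have degree 4. Moreover $P_1$ vanishes on the support of $s$, and $P_2$ on that of $t$. In the coordinates of $u$, the absolute values of their coefficients sum to at most $C|E|a^{-2}h^{-2}\le CD^3h^{-2}$.

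Let $\kappa\equiv1/(1+16|\Omega|)$. Suppose that, for some $e$, the vector $x^{i,e}$ is at distance at least $1/4$ from every $\bar\omega$ with $\omega\in\Omega_{i,e}$. With $\Sigma\equiv\sum_{\omega\in\Omega_{i,e}}z_{e,\omega}$, the Cauchy–Schwarz inequality gives

$$P_i(u)\ge(1-\Sigma)^2+\frac{\Sigma^2}{16|\Omega|}\ge\kappa.$$

It follows that no pair $u,u'$ satisfies all three of

$$P_1(u)<\kappa,\qquad P_2(u')<\kappa,\qquad|u-u'|<a/4. \tag{6}$$

Indeed, for such a pair every block $x^{i,e}$ of $u$, for both values of $i$, would be at distance less than $1/2$ from the encoding of a view in $\Omega_{i,e}$. Rounding the coordinates of $x$ and summing the shares would give a common solution, contrary to Lemma A.1(a).

Fix a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$. By averaging, some $b\in I$ satisfies

$$\varepsilon\equiv\gamma_b(\pi_1,s)+\gamma_b(\pi_2,t)\le C\big(\gamma_k(\pi_1,s)+\gamma_k(\pi_2,t)\big).$$

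Write $w=w_b$. Since $\sqrt w$ is $\sqrt b$-Lipschitz, we have $w(u)\le2w(u')+2b|u-u'|^2$. We claim that, for all $u,u'$,

$$w(u)\le\kappa^{-1}(wP_1)(u)+2\kappa^{-1}(wP_2)(u')+C\min\{1,D^2|u-u'|^2\}. \tag{7}$$

This is immediate if $P_1(u)\ge\kappa$ or $|u-u'|\ge a/4=1/(8D)$. Otherwise $P_2(u')\ge\kappa$, because (6) is impossible, and the Lipschitz bound gives (7).

Integrate (7) against $\pi$. By (1), $\|w\|=1$ and $\|wP_i\|\le CD^3h^{-2}$. The left side is at least $\int w\,ds-\varepsilon\ge\exp(-b/2)-\varepsilon$. Since $\int wP_1\,ds=\int wP_2\,dt=0$, the first two terms on the right are at most $CD^3h^{-2}\varepsilon$. Rearranging proves the lemma. ∎

We can now finish the proof of the theorem. If $G_0$ is not 3-colourable, then for every plan one of the two terms in Lemma A.4 is at least $1/C$.

- If it is the second term, the penalty is at least $\lambda\,(h^2D^{-3}/C)^q\ge D^{-3q}/C$.
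- If it is the first, then $\int|u-u'|^2\,d\pi\ge D^{-2}/C$. Since $\min\{1,r^2\}\le r$ for $r\ge0$, Hölder's inequality also gives
$$\Big(|\pi|^{p-1}\int|u-u'|^p\,d\pi\Big)^{1/p}\ge\int|u-u'|\,d\pi\ge D^{-1}/C.$$

For either objective, we conclude that

$$\mathrm{OPT}\ge D^{-3q}/C. \tag{8}$$

We have $D^{3q}=\lambda^{3/(2\ell)}$ and $3/(2\ell)<\delta$. Thus (5) and (8) give the two required thresholds once $D$ exceeds a constant. Adding disjoint edges to $G_0$ ensures this. ∎

### A.4 Justification of Remark 3.2

Take a large graph that is not 3-colourable. Let $\bar s,\bar t$ be obtained from $s,t$ by setting the $z$-block to zero, and write $U=U_{\lambda,p,q}$. Then $U(s,\bar s)$ and $U(\bar t,t)$ are at most $h\sqrt D$. By Lemmas A.2 and A.3, the diagonal plan on $\bar s$ gives

$$U(\bar s,\bar t)\le h^{-2}\gamma_k(\bar s,\bar t)\le CD^{3/2}h.$$

These three values sum to $O(D^{3/2-\ell})$, whereas $U(s,t)\ge D^{-3}/C$ by (8). Since $\ell>8$, the triangle inequality fails.

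## B Proof of Theorem 3.3

Here $k$ is the Gaussian kernel with $b=1$, and $w=w_1$. Constants $C$ are absolute. Differentiating the kernel gives $\|D\phi(x)v\|=|v|$ and $\|D^2\phi(x)[v,v]\|=\sqrt3\,|v|^2$. Hence

$$\|\phi(x+v)-\phi(x)\|\le|v|,\qquad\|\phi(x+v)-\phi(x)-D\phi(x)v\|\le|v|^2. \tag{9}$$

### B.1 The upper bound

Since $V_\lambda\le4$, we may assume that $A_\lambda<1$. Let $\theta$ be the index of the term attaining the minimum in (4). Then $S\equiv S_\theta\le\eta$.

Let $f$ be the Riesz representer of the functional $g\mapsto\int g\,d(t-s)$ for the squared Hilbert norm $\mathcal E_\theta+\eta\|\cdot\|^2$. Then $\mathcal E_\theta(f)+\eta\|f\|^2=S$, and

$$\mu_t-\mu_s=\int\big(D\phi(x)\nabla f(x)+\theta f(x)\phi(x)\big)\,ds(x)+\eta f.$$

Let $(v,\zeta)(x)$ equal $(\nabla f,\theta f)(x)$ where this vector has length at most $1/2$, and zero elsewhere. The truncation changes the integral by at most $CS$ in norm.

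Put $\tilde t\equiv\int(1+\zeta(x))\,\delta_{x+v(x)}\,ds(x)$. By (9),

$$\|(1+\zeta)\phi(x+v)-\phi(x)-D\phi(x)v-\zeta\phi(x)\|\le|v|^2+|\zeta||v|.$$

Together with $\|\eta f\|\le\sqrt{\eta S}$, this gives $\gamma_k(\tilde t,t)\le\sqrt{\eta S}+CS\le C\sqrt{\eta S}$. Hence

$$\lambda\gamma_k^2(\tilde t,t)\le C\sqrt\lambda\,S. \tag{10}$$

If $\theta=0$, the map $x\mapsto x+v(x)$ sends $s$ to $\tilde t$ at cost at most $S$. So $V_\lambda\le C\sqrt\lambda\,S_0$.

If $\theta=1$, we produce the factor $1+\zeta$ by radial transport. Let $\xi$ be uniform on the $2d$ signed standard basis vectors. Expanding the square gives

$$\big\|\mathbb E\,\phi(x+\rho\xi)-e^{-\rho^2/2}\phi(x)\big\|^2=e^{-\rho^2}\,\frac{\cosh(\rho^2)-1}{d}\le\frac{\rho^4}{d}. \tag{11}$$

For each atom $x$ of $s$, define $\rho_1,\rho_2>0$ by

$$\min\{\rho_1^2,\rho_2^2\}=\eta,\qquad\rho_1^2-\rho_2^2=2\log(1+\zeta(x)).$$

Then $\rho_j^2\le\eta+4|\zeta|\le3$ and $(\rho_1-\rho_2)^2\le4\zeta^2/\eta$. Consider the plan

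$$\pi\equiv\int e^{\rho_1^2/2}\ \mathbb E\,\delta_{(x+\rho_1\xi,\ x+v+\rho_2\xi)}\,ds(x).$$

It is supported in $B_4\times B_4$ and has mass at most $e^{3/2}$. Its transport cost is at most

$$C\int(|v|^2+\zeta^2/\eta)\,ds\le C\sqrt\lambda\,S.$$

By (11) and the identity $e^{(\rho_1^2-\rho_2^2)/2}=1+\zeta$,

$$\gamma_k(\pi_1,s)+\gamma_k(\pi_2,\tilde t)\le\frac C{\sqrt d}\int(\eta+|\zeta|)\,ds\le\frac{C(\eta+\sqrt S)}{\sqrt d}.$$

Combining this with (10) gives $V_\lambda\le C\big(\sqrt\lambda\,S_1+(1+\lambda S_1)/d\big)$, as required.

### B.2 The lower bound

We must show that a measure close to $s$ in MMD cannot have a much larger Dirichlet energy. The MMD does not control mass or support uniformly in $d$, so we treat high and low polynomial degrees separately.

**Lemma B.1.** *Let $J\ge2$ be even, let $r\in\mathcal R^+(\mathbb R^d)$, and put $\varepsilon=\gamma_k(r,s)$. Suppose that $g=wG$ has $\|g\|\le1$ and that $G$ contains only monomials of degree greater than $J$. Then*

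$$\int|\nabla g|^2\,dr\le CJ^{5/2}\big(\varepsilon+(J!)^{-1/2}\big),\qquad\text{and}\qquad g^2\le1/J!\ \text{ on }B_1.$$

*Proof.* Put $k_j(x,y)\equiv w(x)w(y)\langle x,y\rangle^j/j!$ and $k_{\ge j}\equiv\sum_{i\ge j}k_i$. By (1), $k_{\ge j}$ is the reproducing kernel of the subspace with degrees at least $j$. Let $\Pi_j$ be the orthogonal projection onto that subspace.

Since $J$ is even, $k_J\ge0$. The Lagrange form of the remainder of the exponential series shows that $k_{\ge J}\ge0$ everywhere, and that $k_{\ge J}(x,x)\le1/J!$ on $B_1$. This proves the bound on $g^2$. It also gives

$$\iint(k_J+k_{\ge J})\,dr\,dr\le2\|\Pi_J\mu_r\|^2\le2\big(\varepsilon+(J!)^{-1/2}\big)^2. \tag{12}$$

Using $\nabla_xk_{\ge j}=y\,k_{\ge j-1}-x\,k_{\ge j}$ and its counterpart in $y$, we obtain

$$N(x,y)\equiv\nabla_x\nabla_y^\top k_{\ge J+1}=k_{\ge J}\big(I-(x-y)(x-y)^\top\big)+k_{J-1}\,yx^\top-k_J\,xy^\top.$$

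The inequality $w(x)|x|^j\le\sqrt{j!}$ implies

$$|k_j(x,y)|\,(1+|x|^2)^2(1+|y|^2)^2\le16(j+4)^4. \tag{13}$$

Since $k_{\ge J}\le k+\sum_{j<J}|k_j|$, it follows that $k_{\ge J}\,(1+|x-y|^2)^2\le CJ^5$. We also have $k_{J-1}^2\le2k_{J-2}k_J$. Using (13) once more, the operator norm of $N$ satisfies

$$\|N\|^2\le3k_{\ge J}^2(1+|x-y|^2)^2+3(k_{J-1}^2+k_J^2)|x|^2|y|^2\le CJ^5(k_{\ge J}+k_J). \tag{14}$$

Let $\mathcal I\equiv\int|\nabla g|^2\,dr$, which is finite because $|\nabla g|\le1$. By the reproducing property, $\mathcal I=\big\langle g,\int\Pi_{J+1}D\phi(x)\nabla g(x)\,dr\big\rangle$. Two applications of Cauchy–Schwarz give

$$\mathcal I^2\le\iint\nabla g(x)^\top N(x,y)\nabla g(y)\,dr\,dr\le\mathcal I\Big(\iint\|N\|^2\,dr\,dr\Big)^{1/2}.$$

Now apply (14) and (12). ∎

**Lemma B.2.** *With $J,r,\varepsilon$ as above, every $f\in\mathcal H_k$ with $\|f\|\le1$ satisfies both*

$$\int|\nabla f|^2\,dr\le C\,\mathcal E_0(f)+C^J\big(\sqrt d\,\varepsilon+(J!)^{-1/2}\big),$$

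$$\int|\nabla f|^2\,dr\le C\,\mathcal E_1(f)+C^J\big(\varepsilon+(J!)^{-1/2}\big).$$

*Proof.* Write $\|F\|_*\equiv\|wF\|$. For polynomials $F,G$, applying Cauchy–Schwarz with the weights $\binom\alpha\beta$ gives

$$\alpha!\,(FG)_\alpha^2\le2^{|\alpha|}\sum_{\beta\le\alpha}\beta!\,F_\beta^2\,(\alpha-\beta)!\,G_{\alpha-\beta}^2.$$

Summing over $\alpha$ yields

$$\|FG\|_*\le2^{\deg(FG)/2}\|F\|_*\|G\|_*. \tag{15}$$

Split $f=f_0+g$ orthogonally, where $f_0=wF$ with $\deg F\le J$, and $g$ is as in Lemma B.1. Define the non-negative polynomials

$$R_0\equiv|\nabla F-xF|^2,\qquad R_1\equiv2|\nabla F|^2+2F^2.$$

From (1) we have

$$\sum_i\|\partial_iF\|_*^2\le J,\qquad\|x\cdot\nabla F\|_*\le J,\qquad\big\||x|^2\big\|_*=\sqrt{2d}.$$

Expanding $R_0=|\nabla F|^2-2F\,x\cdot\nabla F+|x|^2F^2$ and using (15), we get

$$\|R_0\|_*\le C^J\sqrt d,\qquad\|R_1\|_*\le C^J.$$

Next, $|\nabla f_0|^2=w^2R_0$. Since $w\le1$ and $w(x)|x|^2\le1$, it follows that $|\nabla f_0|^2\le wR_\theta$ on all of $\mathbb R^d$, for both values of $\theta$.

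On $B_1$ we have $w\ge1/2$, and $w\nabla F=\nabla f_0+xf_0$. So $wR_\theta\le12(|\nabla f_0|^2+\theta f_0^2)$ there. Consequently

$$\int|\nabla f_0|^2\,dr\le\int wR_\theta\,ds+\varepsilon\|R_\theta\|_*\le12\,\mathcal E_\theta(f_0)+\varepsilon\|R_\theta\|_*.$$

Finally, use $|\nabla f|^2\le2|\nabla f_0|^2+2|\nabla g|^2$ and $\mathcal E_\theta(f_0)\le2\mathcal E_\theta(f)+2\mathcal E_\theta(g)$. Lemma B.1, applied to $r$ and to $s$, bounds the terms involving $g$. ∎

We now prove the lower bound. Let $J\ge2$ be the smallest even integer with $J!\ge\lambda$. Then $(J!)^{-1/2}\le\eta$. Since $(J-2)!\le\lambda$, we also have $C^J\le C_\delta\lambda^\delta$.

Let $\pi$ be any plan, and let $W$ be its objective value in (3). It suffices to show that

$$A_\lambda\le C^J\sqrt\lambda\,W. \tag{16}$$

If $W\ge\eta$, this follows from $A_\lambda\le1$. So assume $W<\eta$. Both MMD errors of $\pi$ are then at most $\sqrt{W/\lambda}\le\eta$. For $\|f\|=1$, (9) and Cauchy–Schwarz give

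$$\Big|\int f\,d(t-s)\Big|\le2\sqrt{W/\lambda}+\Big(W\int|\nabla f|^2\,d\pi_1\Big)^{1/2}+W.$$

Squaring, we obtain

$$\Big(\int f\,d(t-s)\Big)^2\le15\,W\Big(\eta+\int|\nabla f|^2\,d\pi_1\Big). \tag{17}$$

Apply Lemma B.2 with $r=\pi_1$. There are two cases.

- If $dW\le1$, then $\sqrt d\,\varepsilon\le\eta$. The first bound of the lemma and (17) give $S_0\le C^JW$. The second term of (4) then yields (16).
- If $dW>1$, then $1/d<W<\eta$, and so $\lambda/d<\sqrt\lambda$. The second bound of the lemma and (17) give $S_1\le C^JW$. The third term of (4) is at most $2\sqrt\lambda\,S_1+W$, which yields (16).

It remains to treat $U^2_{\lambda,2,2}$, whose transport term carries the extra factor $|\pi|$. The plans in Section B.1 have bounded mass, so the upper bound carries over. Conversely, a plan whose objective in (2) is below $1/4$ has

$$|\pi|\ge\int w\,d\pi_1\ge e^{-1/2}-\tfrac12>\tfrac1{16}.$$

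Together with $V_\lambda\le4$, this shows that $V_\lambda\le16\,U^2_{\lambda,2,2}$. So the lower bound carries over too.

### B.3 Running time

Let $\Delta\equiv\mu_t-\mu_s$. Let $T:\mathcal H_k\to\mathbb R^{m(d+1)}$ send $f$ to the vectors $\sqrt{s(\{x\})}\,(\nabla f(x),\theta f(x))$, indexed by the atoms $x$ of $s$. Then $\|T\|^2\le2$. By the Woodbury identity,

$$S_\theta=\langle\Delta,(T^*T+\eta I)^{-1}\Delta\rangle=\eta^{-1}\Big(\|\Delta\|^2-\langle T\Delta,(TT^*+\eta I)^{-1}T\Delta\rangle\Big).$$

The quantities $\|\Delta\|^2$, $T\Delta$ and $TT^*$ are explicit in terms of $k$ and its derivatives at the atoms. The matrix to be inverted has spectrum in $[\eta,3]$. Thus polynomially many bits of $S_\theta$ can be computed in polynomial time.

This precision suffices for a relative approximation. If $s=t$, then $A_\lambda=0$. Otherwise choose an atom $x_0$ at which the weights differ, and put

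$$F(x)=\prod_{y\ne x_0}\langle x-y,\ x_0-y\rangle,$$

where $y$ ranges over the other atoms of $s$ and $t$. For an input of bit length $n$, we have $|\int wF\,d(t-s)|\ge2^{-\mathrm{poly}(n)}$, and $\|wF\|\le2^{\mathrm{poly}(n)}$ by (1). Hence $S_\theta\ge\|\Delta\|^2/3\ge2^{-\mathrm{poly}(n)}$. ∎
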